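\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\T}{\mathbb T}
\newcommand{\V}{\mathbb V}
\newcommand{\B}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\Lag}{\mathcal L}
\newcommand{\Equi}{\mathcal{SE}}
\newcommand{\Om}{\widetilde{\Omega}}
\newcommand{\ee}{\mathbf e}
\newcommand{\MPEC}{{\rm MPEC}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
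\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}[2]{{\rm dist}(#1;#2)}
\newcommand{\Nc}[2]{{\rm N}(#1;#2)}
\newcommand{\Fc}[2]{\widehat{\rm N}(#1;#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A multiplier rule for vector equilibrium constraints]
{A multiplier rule without qualification conditions for programs with strong vector equilibrium constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
This paper studies programs constrained by the strong solutions of a parametric vector equilibrium problem. Uderzo's optimality condition for them rests on subtransversality and on a linear error bound, and it can fail without the latter. For smooth equilibrium bifunctions, solid cones and bounded inequality systems, a Fritz John rule is established in terms of the problem data. It needs no error bound, subtransversality or convexity, and no continuity or qualification of the follower's feasible set. The rule takes normal form under a calmness condition, and for almost every quadratic perturbation of $C^\infty$ data with semialgebraic constraint sets. Under linear independence, its multipliers describe a normal cone exactly and characterize Lipschitz stability.
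\end{abstract}

\maketitle

\section{Introduction and statement of the problem}

In a mathematical program with equilibrium constraints, a leader chooses a parameter and a follower answers with a solution of an equilibrium problem depending on it (see \cite{LPR96}). This paper is about the class introduced by Uderzo in \cite{Ude23}, where the answer is a strong solution of a vector equilibrium problem:
$$
 \min\varphi(\xi,x)\quad\hbox{subject to}\quad x\in\Equi(\xi),\ \xi\in\Omega, \leqno(\MPEC)
$$
with
$$
 \Equi(\xi)=\{x\in\K(\xi):\ f(\xi,x,z)\in C\ \hbox{ for all } z\in\K(\xi)\}.
$$
Here $\Omega\subseteq\R^p$ is closed, $\K:\R^p\rightrightarrows\R^n$, $f:\R^p\times\R^n\times\R^n\to\R^m$, and $C\subset\R^m$ is a nontrivial closed, convex and pointed cone. We write $w=(\xi,x)$ and $\Om=\Omega\times\R^n$, and we set
$$
 \nu(w)=\sup_{z\in\K(\xi)}\dist{f(w,z)}{C},\qquad \mu(w)=\dist{x}{\K(\xi)},\qquad \varsigma=\nu+\mu .
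$$

The main result of that paper, \cite[Theorem 3.5]{Ude23}, states that a local solution $\bar w=(\bar\xi,\bar x)$ satisfies, for some $\lambda>0$,
\begin{equation}\label{eq:U}
 0\in\partial\varphi(\bar w)+\lambda\big[(\Nc{\bar\xi}{\Omega}\cap\B)\times\{0\}\big]
 +\frac{\lambda}{\kappa}\big[\partial\nu(\bar w)+D^*\K(\bar w)(\B)\times\B\big].
\end{equation}
It assumes that $\varphi$ is locally Lipschitz, $\K$ is continuous and $f$ is $C$-upper semicontinuous. It has four further hypotheses: subtransversality of $\Om$ and $\gph\Equi$, a qualification condition on $\partial^\infty\nu(\bar w)$, a $C$-boundedness condition, and the existence of $\kappa>0$ with
\begin{equation}\label{eq:slope}
 [\partial_x\nu(\xi,x)+\partial_x\mu(\xi,x)]\cap\kappa\B=\varnothing
 \quad\hbox{for all $\xi$ near $\bar\xi$ and all } x\notin\Equi(\xi).
\end{equation}
Condition \eqref{eq:slope} yields the error bound $\dist{x}{\Equi(\xi)}\le\varsigma(\xi,x)/\kappa$. For smooth and concave data, \cite[Theorem 3.10]{Ude23} eliminates $\partial\nu$ from \eqref{eq:U}, but the resulting set contains a ball whose radius grows with $\lambda$, so it excludes no feasible point. Tangential approximations of strong solution sets were later studied in \cite{Ude23b}.

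Variational inequalities, complementarity problems and multicriteria optimization all lead to bifunctions with $f(\xi,x,x)=0$. For these, \eqref{eq:slope} is very restrictive: at a regular, strict and isolated equilibrium it forces $\bar x$ to be a vertex of $\K(\bar\xi)$ (Remark \ref{rem:vertex}). It cannot simply be dropped, as \eqref{eq:U} then becomes false (Example \ref{ex:one}). The Fritz John rule of generalized semi-infinite programming \cite{JRS98} is no substitute, because the index $z=\bar x$ makes it hold at every feasible point.

The goal of this paper is a rule that avoids both difficulties. It is proved under the assumptions $(\mathcal A)$ of Section \ref{Sect:2}: smooth data with $f(\xi,x,x)=0$, a solid cone, and bounded sets $\K(\xi)$ given by inequalities.
\begin{itemize}
\item Theorem \ref{thm:main}, the main result, gives a multiplier rule at every local solution, in terms of derivatives of the data. The continuity of $\K$ and all four hypotheses above are removed. The feasible set need not even be closed.
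\item The rule is in normal form under a calmness condition. For qualified inequality systems, this condition follows from the hypotheses of \cite{Ude23} and is strictly weaker (Proposition \ref{pro:calm}, Example \ref{ex:one}).
\item Under linear independence the set of multipliers is exact (Theorem \ref{thm:exact}).
\item For $C^\infty$ data and semialgebraic sets the normal form is generic (Theorem \ref{thm:generic}). This includes points where the follower's constraints are not qualified. For strong vector equilibria these may be the only feasible points, even after perturbation (Example \ref{ex:two}).
\end{itemize}
For merely semicontinuous data we obtain only a modest sharpening of Uderzo's theorem (Proposition \ref{pro:semi}).

The closest earlier ideas come from scalar problems. Lagrangians combining the follower's first-order conditions with distant optimal responses go back to Mirrlees \cite{Mir99}. They were developed under partial calmness by Ye and Zhu \cite{YZ10}, and with second-order conditions added in \cite{MYYZ23}. Generic results for bilevel programs with $p=1$ are in \cite{JS12,KYYZ22}. For scalar variational inequalities, finer sign conditions than ours are known under qualification conditions \cite{GY20}. Bai, Zeng and Zhang \cite{BZZ26} recover stationarity from unbounded gap function multipliers, for convex and qualified lower-level programs. Derivatives at an index that is always active occur in the convex semi-infinite theory of \cite{KTY10}. The shape of our multipliers was suggested by Courr\`ege's description of the operators obeying the positive maximum principle \cite{Cou66}.

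Section \ref{Sect:2} collects the tools from nonsmooth analysis and semialgebraic geometry. Section \ref{Sect:3} contains the optimality conditions and the examples.

\section{Notation and preliminary results}\label{Sect:2}

All spaces are Euclidean, $\B$ is the closed unit ball, and matrices are paired by the trace. Regular and limiting normal cones are denoted by $\Fc{\cdot}{S}$ and $\Nc{\cdot}{S}$. The symbols $\widehat\partial$, $\partial$, $\partial^\infty$ and $D^*$ stand for the regular, limiting and singular subdifferentials and for the coderivative, as in \cite{RW98}. For a system of inequalities, LICQ means linear independence of the active gradients, and MFCQ is the Mangasarian--Fromovitz condition.

Except in Proposition \ref{pro:semi}, the following assumptions $(\mathcal A)$ are in force:
\begin{itemize}
\item[$(\mathcal A_1)$] $\K(\xi)=\{z\in Z:\ g_j(\xi,z)\le0,\ j=1,\dots,q\}$, with $Z$ compact and $q\ge0$;
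\item[$(\mathcal A_2)$] $f$ and $g=(g_1,\dots,g_q)$ are of class $C^3$, and $f(\xi,x,x)=0$ for all $(\xi,x)$;
\item[$(\mathcal A_3)$] $\inte C\ne\varnothing$.
\end{itemize}
Reference points $\bar w$ will satisfy $\bar x\in\inte Z$. If the inequalities alone define locally uniformly bounded sets, one may take a large ball as $Z$.

Fix $e\in\inte C$, let $C^+$ be the positive dual cone of $C$, and put
$$
 \Sigma=\{c\in C^+:\ip{c}{e}=1\},\qquad \Gamma=C^+\times\R^q_+,\qquad \ee=(e,1,\dots,1).
$$
The set $\Sigma$ is compact, and $\|\gamma\|\le{\rm const}\cdot\ip{\gamma}{\ee}$ on $\Gamma$.

Let $\T$ be the finite-dimensional space of maps $t=(t^f,t^g):\R^n\to\R^m\times\R^q$ of the form $t(z)=a+Az+\|z\|^2b$. Each $t\in\T$ defines perturbed data
$$
 f^t(w,z)=f(w,z)+t^f(z)-t^f(x),\qquad g^t(\xi,z)=g(\xi,z)+t^g(z),
$$
which again satisfy $(\mathcal A)$. Let $\K^t$ and $\F(t)$ be the follower's constraint map and the feasible set of the perturbed program. For $v=(t,w)\in\V=\T\times\R^{p+n}$ we write $f(v,z)$ and $g(v,z)$ for the perturbed data, and
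$$
 H(v,z)=(f(v,z),g(v,z)),\qquad G(v)=g(v,x).
$$
Thus $H(v,x)=(0,G(v))$ for all $v$. As in \cite{JRS98}, we use the locally Lipschitz function
$$
 \sigma(v)=\max_{z\in Z,\ c\in\Sigma}\ \min\{-\ip{c}{f(v,z)},-g_1(v,z),\dots,-g_q(v,z)\}.
$$
One has $\sigma(v)\le0$ iff $f(v,z)\in C$ for every $z\in Z$ at which all the $g_j(v,z)$ are negative.

\subsection{Elements of Nonsmooth Analysis}

The first lemma is the classical penalty argument of \cite{McS73}.

\begin{lemma}[Normals by penalization]\label{lem:pen}
Let $S\subseteq\V$ be closed, let $P:\V\to[0,\infty)$ be locally Lipschitz, and let $v^*\in\Nc{\bar v}{S\cap P^{-1}(0)}$. Then there exist $v_k\in S$, $\pi_k>0$ and $v_k^*\in\pi_k\partial P(v_k)+\Nc{v_k}{S}$ such that
$$
 v_k\to\bar v,\qquad v_k^*\to v^*,\qquad \pi_kP(v_k)\to0 .
$$
\end{lemma}

\begin{proof}
By a diagonal argument we may assume that $v^*$ is a proximal normal. Then, for large $r$, the point $\bar v$ is the only minimizer of $\chi(v)=r\|v-\bar v\|^2-\ip{v^*}{v-\bar v}$ on $S\cap P^{-1}(0)$. Let $v_k$ minimize $\chi+kP$ on $S$. Since $\chi(v_k)+kP(v_k)\le0$, the sequence is bounded and its cluster points satisfy $P=0$ and $\chi\le0$. Hence $v_k\to\bar v$ and $kP(v_k)\le-\chi(v_k)\to0$. By Fermat's rule we may take $\pi_k=k$ and $v_k^*=-\nabla\chi(v_k)$.
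\end{proof}

\begin{definition}[Active pairs]
Let $\gamma=(c,\alpha)\in\Gamma$ and $z\in Z$, and put $(h,h')=H(v,z)+\sigma(v)\ee$. The pair $(\gamma,z)$ is {\it active at $v$} if
\begin{itemize}
\item[(i)] $h\notin\inte C$, $\ip{c}{h}=0$, and $h\in C$ whenever $c\ne0$;
\item[(ii)] $h'_j\le0$ and $\alpha_jh'_j=0$ for all $j$;
\item[(iii)] $-D_zH(v,z)^*\gamma\in\Nc{z}{Z}$.
\end{itemize}
\end{definition}

The set of such triples $(v,\gamma,z)$ is closed.

\begin{lemma}[Subgradients of $\sigma$]\label{lem:sigma}
Each element of $\co\partial\sigma(v)$ can be written as $-\sum_{i=1}^ND_vH(v,z_i)^*\gamma_i$, where $N\le\dim\V+1$, the pairs $(\gamma_i,z_i)$ are active at $v$, and $\sum_i\ip{\gamma_i}{\ee}=1$.
\end{lemma}

\begin{proof}
Let $v^*\in\widehat\partial(-\sigma)(v)$. Choose $(z,c')$ attaining the maximum in $\sigma(v)$, with $c'$ minimizing $\ip{\cdot}{f(v,z)}$ on $\Sigma$. The function $\psi=\max\{\ip{c'}{f},g_1,\dots,g_q\}$ majorizes $-\sigma$ on $\V\times Z$, with equality at $(v,z)$. Therefore
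$$
 (v^*,0)\in\partial\psi(v,z)+\{0\}\times\Nc{z}{Z}.
$$
This gives convex weights $\alpha_0,\dots,\alpha_q$, supported on the terms attaining $\psi(v,z)$, such that $\gamma=(\alpha_0c',\alpha_1,\dots,\alpha_q)$ satisfies $v^*=D_vH(v,z)^*\gamma$, $\ip{\gamma}{\ee}=1$, (ii) and (iii). Moreover $\min_{c\in\Sigma}\ip{c}{h}=\ip{c'}{h}\le0$, with equality if $\alpha_0>0$. This proves (i).

By closedness and compactness, the representation extends to $v^*\in\partial(-\sigma)(v)$. It remains to use the identity $\co\partial\sigma=-\co\partial(-\sigma)$ and Carath\'eodory's theorem.
\end{proof}

\subsection{Elements of Semialgebraic Geometry}

This subsection is needed only for Theorem \ref{thm:generic}. We refer to \cite{BCR98} for semialgebraic sets. Call a semialgebraic set $\Lambda\subseteq\X\times\X$ {\it isotropic} if every semialgebraic curve $(a(s),a^*(s))$ in $\Lambda$ satisfies $\ip{a^*(s)}{a'(s)}=0$ for all but finitely many $s$. Finite unions and products of isotropic sets are isotropic.

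Given a polynomial map $Q:\Y\to\X$, let $Q^\sharp\Lambda$ be the set of limits of sequences $(y_k,DQ(y_k)^*a_k^*)$ such that
$$
 (a_k,a_k^*)\in\Lambda,\qquad (1+\|a_k^*\|)\,\|a_k-Q(y_k)\|\to0 .
$$
This operation and the next lemma are due to Kashiwara and Schapira \cite[Sections 6.2 and 8.3]{KS90}. We include a proof of the form used here.

\begin{lemma}[Preservation of isotropy]\label{lem:iso}
If $\Lambda$ is isotropic, so is $Q^\sharp\Lambda$. The graph of $\Nc{\cdot}{S}$ is isotropic for every closed semialgebraic set $S$.
\end{lemma}

\begin{proof}
The set $Q^\sharp\Lambda$ is semialgebraic by the Tarski--Seidenberg theorem. Let $(y(s),y^*(s))$ be a semialgebraic curve in it. By semialgebraic choice, there are semialgebraic maps $\tilde y,a,a^*$ of $(s,\epsilon)$, $\epsilon>0$, such that $(a,a^*)\in\Lambda$ and, with $d=a-Q(\tilde y)$,
$$
 \|\tilde y-y(s)\|+\|DQ(\tilde y)^*a^*-y^*(s)\|+(1+\|a^*\|)\|d\|\le\epsilon .
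$$
We use Puiseux's theorem with a parameter (see \cite{Paw84}). For all but finitely many $s_0$, it represents these maps near $(s_0,0)$ as convergent series in a root of $\epsilon$, with finitely many negative powers and coefficients analytic in $s$, which can be differentiated termwise in $s$.

Such differentiation does not lower the order in $\epsilon$, and the orders of $a^*$ and $d$ add up to at least $1$. Hence $\ip{a^*}{\partial_sd}\to0$ and $\partial_s\tilde y\to y'(s)$ as $\epsilon\downarrow0$. Passing to the limit in
$$
 0=\ip{a^*}{\partial_sa}=\ip{DQ(\tilde y)^*a^*}{\partial_s\tilde y}+\ip{a^*}{\partial_sd}
$$
gives $\ip{y^*(s)}{y'(s)}=0$.

A regular normal to $S$ is orthogonal to the velocity of any differentiable curve in $S$ through its base point. So the graph of $\Fc{\cdot}{S}$ is isotropic. By the first part, with $Q$ the identity, so is its closure.
\end{proof}

\section{Optimality conditions via inexact penalization}\label{Sect:3}

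We first record what exact penalization gives in the generality of \cite{Ude23}. The proof uses only standard calculus.

\begin{proposition}[Semicontinuous data]\label{pro:semi}
Let $\bar w$ be a local solution to $(\MPEC)$, where $\K$ has closed graph and nonempty values. Suppose that:
\begin{itemize}
\item[(i)] $\varphi$ is locally Lipschitz around $\bar w$, $\K$ is lower semicontinuous and $f$ is $C$-upper semicontinuous;
\item[(ii)] $\Om$ and $\gph\Equi$ are subtransversal at $\bar w$;
\item[(iii)] $-\partial^\infty\nu(\bar w)\cap(D^*\K(\bar w)(0)\times\{0\})=\{0\}$;
\item[(iv)] for some $\kappa>0$, $\widehat\partial\varsigma(w)\cap\kappa\B=\varnothing$ for all $w\notin\gph\Equi$ near $\bar w$.
\end{itemize}
Then \eqref{eq:U} holds with $D^*\K(\bar w)(\B)\times\B$ replaced by its subset $\Nc{\bar w}{\gph\K}\cap(\R^p\times\B)$.
\end{proposition}

\begin{proof}
The function $\nu$ is lower semicontinuous by \cite[Lemma 2.3]{Ude23}. Apply \cite[Theorems 1.17 and 10.13]{RW98} to the minimization of $\|x-z\|$ subject to $(\xi,z)\in\gph\K$. They show that $\mu$ is lower semicontinuous and that
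$$
 \partial\mu(\bar w)\subseteq\Nc{\bar w}{\gph\K}\cap(\R^p\times\B),\qquad
 \partial^\infty\mu(\bar w)\subseteq D^*\K(\bar w)(0)\times\{0\}.
$$
By (iv) and the subdifferential criterion for error bounds \cite{FHKO10}, $\dist{w}{\gph\Equi}=O(\varsigma(w))$ near $\bar w$. With (ii), this makes $\bar w$ a local minimizer of $\varphi+\lambda\,\dist{\cdot}{\Om}+\lambda\varsigma/\kappa$ for large $\lambda$. The sum rule \cite[Corollary 10.9]{RW98} applies by (iii) and gives the assertion.
\end{proof}

These hypotheses follow from those of \cite[Theorem 3.5]{Ude23}. In particular \eqref{eq:slope} implies (iv), since the $x$-component of a regular subgradient of $\varsigma$ lies in $\partial_x\nu+\partial_x\mu$. To remove (ii)--(iv), we shall let the penalty parameter diverge. The multipliers then become unbounded, but the perturbations in $\T$ control their moments of order one and two.

From now on $(\mathcal A)$ holds and $\bar w$ is feasible, with $\bar x\in\inte Z$. Put $\bar v=(0,\bar w)$, $I=\{j:g_j(\bar\xi,\bar x)=0\}$ and
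$$
 P(v)=\max\{\sigma(v),0\}+\sum_{j\in I}|G_j(v)|,\qquad
 \G=\{v\in\T\times\Om:\ P(v)=0\}.
$$
The set $\G$ is closed, and contains every $(t,w)$ with $w\in\F(t)$ and $G_j(t,w)=0$ for $j\in I$. Taking $z=\bar x$ shows that $\sigma(\bar v)=0$. With $\tau_x(z)=\|z-x\|^2(0,1,\dots,1)\in\R^m\times\R^q$, one has conversely
\begin{equation}\label{eq:relax}
 (t,w)\in\G\hbox{ near }\bar v,\quad s>0\quad\Longrightarrow\quad w\in\F(t+s\tau_x).
\end{equation}
Indeed, $x\in\K^{t+s\tau_x}(\xi)$ and $f^t(w,x)=0$. Any other point $z$ of this set satisfies $g^t_j(\xi,z)<0$ for all $j$, and so $f^t(w,z)\in C$.

We call $(\MPEC)$ {\it calm} at $\bar w$ if, for some $\lambda$, the point $\bar v$ locally minimizes $\varphi(w)+\lambda\|t\|$ on $\G$. By \eqref{eq:relax}, it suffices to have $\varphi(w)+\lambda\|t\|\ge\varphi(\bar w)$ for $(t,w)$ near $\bar v$ with $w\in\F(t)$. This is Clarke's calmness \cite{Cla83} for our perturbations.

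\begin{lemma}[Error bound]\label{lem:eb}
Suppose that
\begin{equation}\label{eq:R}
 (t^*,0)\in\Nc{\bar v}{\G}\quad\Longrightarrow\quad t^*=0 .
\end{equation}
Then $\dist{w}{\F(0)}=O(\|t\|)$ for $(t,w)\in\G$ near $\bar v$. In particular, if $\bar w$ is a local solution and $\varphi$ is locally Lipschitz, then $(\MPEC)$ is calm at $\bar w$.
\end{lemma}

\begin{proof}
Let $\mathcal S(t,s)=\{w:(t-s\tau_x,w)\in\G\}$. Its graph is the preimage of $\G$ under a smooth map whose derivative at $(0,0,\bar w)$ is the surjection $(t,s,w)\mapsto(t-s\tau_{\bar x},w)$. By \cite[Exercise 6.7]{RW98}, the normals to the graph at that point are the vectors $(t^*,-\ip{t^*}{\tau_{\bar x}},w^*)$ with $(t^*,w^*)\in\Nc{\bar v}{\G}$. By \eqref{eq:R} and the Mordukhovich criterion \cite[Theorem 9.40]{RW98}, $\mathcal S$ has the Aubin property there, with some constant $\ell$.

If $(t,w)\in\G$ is near $\bar v$, then $w\in\mathcal S(t,0)$. So for small $s>0$ there is $w'\in\mathcal S(0,s)$ with $\|w'-w\|\le\ell(\|t\|+s)$. By \eqref{eq:relax}, $w'\in\F(0)$. Let $s\downarrow0$.
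\end{proof}

Below, derivatives of $H$ and $g_j$ written without arguments are taken at $(\bar v,\bar x)$.

\begin{definition}[Multipliers]\label{def:mult}
Consider a collection $M$ consisting of $\beta\in\R^q$, a matrix $W\in\R^{(m+q)\times n}$, finitely many pairs $(\delta_l,\theta_l)$ with $\delta_l\in\Gamma\setminus\{0\}$ and $\theta_l$ a unit vector of $\R^n$, and finitely many pairs $(\gamma_i,z_i)$ with $\gamma_i=(c_i,\alpha_i)\in\Gamma\setminus\{0\}$ and $z_i\in\K(\bar\xi)\setminus\{\bar x\}$. For a scalar function $\chi$ of class $C^2$ near $\bar x$, put
$$
 \D\chi=W\nabla\chi(\bar x)+\frac12\sum_lD^2\chi(\bar x)[\theta_l,\theta_l]\,\delta_l\in\R^{m+q}.
$$
Then $M$ is a {\it multiplier} at $\bar w$ if:
\begin{itemize}
\item[(M1)] for each $i$, one has $f(\bar w,z_i)\in\bd C$, $\ip{c_i}{f(\bar w,z_i)}=0$, $\ip{\alpha_i}{g(\bar\xi,z_i)}=0$ and $-D_zH(\bar v,z_i)^*\gamma_i\in\Nc{z_i}{Z}$;
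\item[(M2)] for each $l$, one has $D_zH^*\delta_l=0$, $\ip{\delta_l}{D_z^2H[\theta_l,\theta_l]}=0$ and $\ip{\nabla_zg_j}{\theta_l}=0$ for $j\in I$;
\item[(M3)] $D_zH^*W+\sum_l\nabla_z^2\ip{\delta_l}{H}\,\theta_l\theta_l^\top=0$;
\item[(M4)] for $j\in I$, the vector $\D g_j(\bar\xi,\cdot)$ lies in $-\Gamma$ and its entry $m+j$ is zero; for $j\notin I$, the number $\beta_j$, the row $m+j$ of $W$ and the entry $m+j$ of each $\delta_l$ are zero.
\end{itemize}
We write $M=0$ if $\beta=0$, $W=0$ and both families of pairs are empty. The {\it Lagrangian} of $M$ is
\begin{align*}
 \Lag_M(v)={}&\ip{\beta}{G(v)}+\ip{W}{D_zH(v,x)}\\
 &+\frac12\sum_l\ip{\delta_l}{D_z^2H(v,x)[\theta_l,\theta_l]}+\sum_i\ip{\gamma_i}{H(v,z_i)}.
\end{align*}
\end{definition}

Conditions (M1)--(M4) and the vector $\nabla_w\Lag_M(\bar v)$ involve only the unperturbed data. For a map $\Phi$ into $\R^{m+q}$, put $\ip{\D}{\Phi}=\sum_r(\D\Phi_r)_r$. Let $E_M$ be the matrix on the left of (M3). For every $C^2$ vector field $X$ with $X(\bar x)=0$, the product rule gives
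\begin{equation}\label{eq:field}
 \ip{\D}{D_zH(\bar v,\cdot)X}=\ip{E_M}{DX(\bar x)}
 +\frac12\sum_l\ip{D_zH^*\delta_l}{D^2X(\bar x)[\theta_l,\theta_l]}.
\end{equation}

\begin{lemma}[Normals to $\G$]\label{lem:normal}
Every $v^*\in\Nc{\bar v}{\G}$ has the form
\begin{equation}\label{eq:normal}
 v^*=(0,\omega)-\nabla\Lag_M(\bar v),
\end{equation}
where $\omega\in\Nc{\bar w}{\Om}$ and $M$ is a multiplier at $\bar w$.
\end{lemma}

\begin{proof}
We pass to subsequences without further mention.

{\it Step 1: approximation.} By Lemmas \ref{lem:pen} and \ref{lem:sigma} and the sum and maximum rules, there are $v_k=(t_k,w_k)\to\bar v$ and $\pi_k>0$ such that $\pi_kP(v_k)\to0$ and
\begin{equation}\label{eq:approx}
 v_k^*=(0,\omega_k)+DG(v_k)^*\eta_k-\sum_{i=1}^ND_vH(v_k,z_i^k)^*\gamma_i^k\ \longrightarrow\ v^*.
\end{equation}
Here $\omega_k\in\Nc{w_k}{\Om}$, and $\eta_k\in[-\pi_k,\pi_k]^q$ is supported on $I$. The pairs $(\gamma_i^k,z_i^k)$, with $\gamma_i^k=(c_i^k,\alpha_i^k)$, are active at $v_k$, and $\sum_i\ip{\gamma_i^k}{\ee}\le\pi_k$. The number $N\le\dim\V+1$ is fixed. Either $N=0$, or $\sigma_k=\sigma(v_k)$ lies in $[0,P(v_k)]$ for all $k$.

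Write $z_i^k=x_k+r_i^k\theta_i^k$ with $r_i^k\ge0$ and $\|\theta_i^k\|=1$. We may assume that $z_i^k\to z_i$ and $\theta_i^k\to\theta_i$.

{\it Step 2: bounded moments.} The $\T$-component $t_k^*$ of $v_k^*$ is bounded, and
$$
 \ip{t_k^*}{t}=\ip{\eta_k}{t^g(x_k)}-\sum_i\ip{\gamma_i^k}{t(z_i^k)-(t^f(x_k),0)},\qquad t\in\T .
$$
Test this with $t(z)=\|z-x_k\|^2\ee$, with $t(z)=A(z-x_k)$, and with constants. Since $\gamma_i^k\in\Gamma$, it follows that
\begin{equation}\label{eq:moments}
 (r_i^k)^2\gamma_i^k,\qquad \sum_ir_i^k\gamma_i^k(\theta_i^k)^\top,\qquad \sum_i\alpha_i^k-\eta_k
 \qquad\hbox{are bounded.}
\end{equation}
Let $L=\{i:z_i=\bar x\}$. For $i\notin L$ the sequence $\gamma_i^k$ is bounded, and we let $\gamma_i$ be its limit. We may then also assume that
$$
 \beta_k=\sum_{l\in L}\alpha_l^k-\eta_k\to\beta,\qquad
 \sum_{l\in L}r_l^k\gamma_l^k(\theta_l^k)^\top\to W,\qquad
 (r_l^k)^2\gamma_l^k\to\delta_l\quad(l\in L).
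$$
Omitting the pairs with $\gamma_i=0$ or $\delta_l=0$, these limits define $M$. Put
$$
 \D^k\chi=\sum_{l\in L}[\chi(z_l^k)-\chi(x_k)]\,\gamma_l^k .
$$
By Taylor's formula at $x_k$,
\begin{equation}\label{eq:conv}
 \D^k\chi_k\to\D\chi\quad\hbox{whenever $\chi_k\to\chi$ in $C^2$ near $\bar x$.}
\end{equation}
Since $\bar x\in\inte Z$, for large $k$ one also has
\begin{equation}\label{eq:crit}
 D_zH(v_k,z_l^k)^*\gamma_l^k=0,\qquad l\in L .
\end{equation}

{\it Step 3: the representation.} Fix $\dot v=(\dot t,\dot\xi,\dot x)\in\V$ and put
$$
 \Phi_k(z)=D_vH(v_k,z)\dot v+D_zH(v_k,z)\dot x .
$$
These maps converge in $C^2$ near $\bar x$, because $H$ is $C^3$. Differentiating $H(v,x)=(0,G(v))$ gives $\Phi_k(x_k)=(0,DG(v_k)\dot v)$. Hence, by \eqref{eq:approx} and \eqref{eq:crit},
$$
 \ip{(0,\omega_k)-v_k^*}{\dot v}=\ip{\beta_k}{DG(v_k)\dot v}+\ip{\D^k}{\Phi_k}
 +\sum_{i\notin L}\ip{\gamma_i^k}{D_vH(v_k,z_i^k)\dot v}.
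$$
By \eqref{eq:conv}, the right side tends to $\ip{\nabla\Lag_M(\bar v)}{\dot v}$. Thus $\omega_k$ converges to some $\omega\in\Nc{\bar w}{\Om}$, and \eqref{eq:normal} holds.

{\it Step 4: $M$ is a multiplier.} For $i\notin L$ the pair $(\gamma_i,z_i)$ is active at $\bar v$. As $\sigma(\bar v)=0$ and $\bar w$ is feasible, this gives $z_i\in\K(\bar\xi)$ and (M1).

If $j\notin I$ and $l\in L$, then $g_j(v_k,z_l^k)+\sigma_k<0$ for large $k$, so $\alpha_{lj}^k=0$. This proves the second half of (M4). Now let $j\in I$ and put $b_l^k=g_j(v_k,z_l^k)\le-\sigma_k\le0$. Since $\pi_kG_j(v_k)\to0$, relation \eqref{eq:conv} gives
\begin{equation}\label{eq:sign}
 \sum_{l\in L}b_l^k\gamma_l^k\to\D g_j(\bar\xi,\cdot).
\end{equation}
These sums lie in $-\Gamma$, and their entry $m+j$ equals $-\sigma_k\sum_l\alpha_{lj}^k\to0$. This completes (M4).

The numbers $b_l^k$ have one sign and tend to $0$, so \eqref{eq:sign} implies $\sum_l(b_l^k)^2\ip{\gamma_l^k}{\ee}\to0$. Applying \eqref{eq:conv} to $g_j(v_k,\cdot)^2$, we obtain
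$$
 \sum_l\ip{\nabla_zg_j}{\theta_l}^2\ip{\delta_l}{\ee}=0,
$$
which is the last condition in (M2). The first follows by multiplying \eqref{eq:crit} by $(r_l^k)^2$. For the second, consider $\chi_k=\ip{\gamma_l^k}{H(v_k,\cdot)}$. Both $\chi_k(z_l^k)=-\sigma_k\ip{\gamma_l^k}{\ee}$ and $\chi_k(x_k)=\ip{\alpha_l^k}{G(v_k)}$ are $O(\pi_kP(v_k))$, so they tend to $0$. By \eqref{eq:crit} and Taylor's formula at $z_l^k$, the difference $\chi_k(x_k)-\chi_k(z_l^k)$ tends to $\frac12\ip{\delta_l}{D_z^2H[\theta_l,\theta_l]}$. Hence this number is zero.

Finally, let $A$ be any $n\times n$ matrix. By \eqref{eq:crit}, $\ip{\D^k}{D_zH(v_k,\cdot)A(\cdot-x_k)}=0$. In the limit, \eqref{eq:conv} and \eqref{eq:field} give $\ip{E_M}{A}=0$. This is (M3).
\end{proof}

\begin{theorem}[Necessary optimality condition]\label{thm:main}
Assume $(\mathcal A)$. Let $\bar w$ be a local solution to $(\MPEC)$ with $\bar x\in\inte Z$, and let $\varphi$ be locally Lipschitz around $\bar w$. Then there exist $\lambda_0\in\{0,1\}$ and a multiplier $M$ at $\bar w$, not both zero, such that
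\begin{equation}\label{eq:rule}
 0\in\lambda_0\partial\varphi(\bar w)+\Nc{\bar w}{\Om}-\nabla_w\Lag_M(\bar v).
\end{equation}
If $(\MPEC)$ is calm at $\bar w$, one can take $\lambda_0=1$.
\end{theorem}

\begin{proof}
If the problem is calm, Fermat's rule and the sum rule give $0\in(\lambda\B\times\partial\varphi(\bar w))+\Nc{\bar v}{\G}$. By Lemma \ref{lem:normal}, the $w$-component of this inclusion is \eqref{eq:rule} with $\lambda_0=1$.

If it is not calm, Lemma \ref{lem:eb} provides $(t^*,0)\in\Nc{\bar v}{\G}$ with $t^*\ne0$. Represent this normal by \eqref{eq:normal}. Then $M\ne0$, and the $w$-component is \eqref{eq:rule} with $\lambda_0=0$.
\end{proof}

A multiplier $M\ne0$ satisfying \eqref{eq:rule} with $\lambda_0=0$ is called {\it abnormal}. By Lemma \ref{lem:normal}, the absence of abnormal multipliers implies \eqref{eq:R}.

\begin{remark}\label{rem:ext}
The proofs above use neither the product form of the closed set $\Om$ nor the independence of $g$ from $x$. So the theorem covers joint constraints and quasi-equilibrium problems. It also covers data that depend on $w$ through a merely continuous map into a Euclidean space: its value becomes an additional parameter, and its graph becomes part of $\Om$.

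Suppose that $\bar x$ remains an equilibrium when some active inequalities are deleted. Transferring them to $\Om$ shrinks the feasible set and keeps $\bar w$ in it. Each such transfer therefore yields a further instance of \eqref{eq:rule}, as in the piecewise approach of \cite{LPR96}.
\end{remark}

The first example shows that none of the last three terms of $\Lag_M$ can be omitted.

\begin{example}\label{ex:one}
Let $\Omega=\R^3$, $\K\equiv Z=[-2,2]$, $q=0$, $C=\R^2_+$ and $\varphi=\xi_1+\xi_2+\xi_3$. With $u=z-x$, let
$$
 f(w,z)=\big((x-\xi_1)u+\xi_2u^2+u^4,\ \ xu+u^2[(u-1)^2+\xi_3]\big).
$$
Near the origin the feasible set is $\{x=\xi_1=0,\ \xi_2\ge0,\ \xi_3\ge0\}$. So $\bar w=0$ is a local solution, and $f(\bar w,z)=(z^4,z^2(z-1)^2)$.

After merging repeated terms, a multiplier consists of an arbitrary $W\in\R^2$, a weight $\delta=(d,0)$, and a weight $\gamma=(0,c)$ at $z=1$, where $c,d\ge0$. One finds
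$$
 \nabla_w\Lag_M(\bar v)=(-W_1,\ d,\ c,\ W_1+W_2+c).
$$
There is no abnormal multiplier, so the problem is calm. The rule \eqref{eq:rule} holds exactly for $W=(-1,0)$ and $c=d=1$.

All hypotheses of \cite[Theorem 3.5]{Ude23} other than \eqref{eq:slope} hold here. However, $\nu(w)$ is the maximum of $-\ip{c'}{f(w,z)}$ over $z\in Z$ and $c'\in C^+\cap\B$. By \cite[Theorem 10.31]{RW98}, $\partial\nu(0)=\co\{0,-(0,0,1,1)\}$. Also $D^*\K(\bar w)(\B)=\{0\}$. The first component of \eqref{eq:U} thus reads $0=1$.
\end{example}

The second example shows why no qualification should be imposed on $g$.

\begin{example}\label{ex:two}
Let $\Omega=\R^2$, $Z=\B\subset\R^2$, $C=\R^2_+$, and
$$
 f(w,z)=z-x,\qquad g(\xi,z)=\|z-(\xi_2,0)\|^2-\xi_1,\qquad \varphi=\xi_1+x_1^2+x_2 .
$$
For small $t$ and $\xi$, the set $\K^t(\xi)$ is empty, a point or a disc. The matrix $D_zf^t$ is invertible, so it maps no half-plane into $C$, and a disc carries no strong equilibrium. Hence MFCQ fails at every feasible point near the origin, for every small $t$.

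For $t=0$ these points are given by $\xi_1=0$ and $x=(\xi_2,0)$. At each of them both families of pairs are empty, and (M3) annihilates the first two rows of $W$. The number $\beta$ and the third row $(a_1,a_2)$ are free, and
$$
 \nabla_w\Lag_M=(-\beta,\ -2a_1,\ 2a_1,\ 2a_2).
$$
Again there is no abnormal multiplier. The rule holds iff $x_1=0$, so it singles out the solution.
\end{example}

We next show that, under LICQ, Definition \ref{def:mult} admits no superfluous multipliers. Suppose that LICQ holds at $\bar x$, and write $g_I=(g_j)_{j\in I}$. Choose a linear map $E$ that completes $D_zg_I$ to an invertible matrix, and put
$$
 \phi_v(z)=(g_I(v,z)-G_I(v),\ E(z-x)),\qquad \Psi_v=\phi_v^{-1}\circ\phi_{\bar v}.
$$
The local diffeomorphisms $\Psi_v$ are $C^3$ jointly in $(v,z)$ near $(\bar v,\bar x)$, and
\begin{equation}\label{eq:Psi}
 \Psi_{\bar v}={\rm id},\qquad \Psi_v(\bar x)=x,\qquad g_I(v,\Psi_v(z))=g_I(\bar\xi,z)+G_I(v).
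\end{equation}

\begin{theorem}[Exactness of the multipliers]\label{thm:exact}
Assume $(\mathcal A)$ and let $\bar w$ be feasible. Suppose that:
\begin{itemize}
\item[(i)] $\Nc{\bar w}{\Om}=\Fc{\bar w}{\Om}$;
\item[(ii)] every $z\in\K(\bar\xi)$ with $f(\bar w,z)\in\bd C$ lies in $\inte Z$ and satisfies LICQ.
\end{itemize}
Then:
\begin{itemize}
\item[(a)] $\Fc{\bar v}{\G}=\Nc{\bar v}{\G}$, and this cone consists exactly of the vectors \eqref{eq:normal};
\item[(b)] the map $t\mapsto\{w:(t,w)\in\G\}$ has the Aubin property at $\bar v$ iff there is no abnormal multiplier;
\item[(c)] if $\varphi$ is $C^1$ and \eqref{eq:rule} holds with $\lambda_0=1$, then $\varphi(w)\ge\varphi(\bar w)+o(\|w-\bar w\|)$ for feasible $w$ with $g_I(\xi,x)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $M$ be a multiplier. We construct a $C^1$ function that vanishes at $\bar v$, is nonnegative on $\G$ near $\bar v$, and has gradient $\nabla\Lag_M(\bar v)$ there. Then $-\nabla\Lag_M(\bar v)\in\Fc{\bar v}{\G}$, and (a) follows from (i) and Lemma \ref{lem:normal}. The function is $\ip{\beta}{G}+\ell_0+\sum_i\ell_i$, whose first term vanishes on $\G$.

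By (ii), there is a $C^1$ map $z_i(v)$, with $z_i(\bar v)=z_i$, along which the constraints active at $z_i$ stay active. Put $\ell_i(v)=\ip{\gamma_i}{H(v,z_i(v))}$. By (M1), $\ell_i(\bar v)=0$ and $\nabla\ell_i(\bar v)=D_vH(\bar v,z_i)^*\gamma_i$. By LICQ, $z_i(v)$ is a limit of points of $Z$ where all the $g_j(v,\cdot)$ are negative. For $v\in\G$ this gives $f(v,z_i(v))\in C$, and so $\ell_i(v)\ge0$.

Hypothesis (ii) applies to $\bar x$, so we can put $\ell_0(v)=\ip{\D}{H(v,\Psi_v(\cdot))}$. The trace of (M3), together with (M2), gives $\ell_0(\bar v)=0$. The two middle terms of $\Lag_M(v)$ add up to $\ip{\D}{H(v,\cdot+x-\bar x)}$. At $\bar v$, the derivatives of $\ell_0$ and of this sum in a direction $\dot v$ differ by $\ip{\D}{D_zH(\bar v,\cdot)X}$, where $X=D_v\Psi_{\bar v}\dot v-\dot x$. Since $X(\bar x)=0$, the difference is zero by \eqref{eq:field}, (M2) and (M3).

It remains to show that $\ell_0(v)\ge0$ for $v\in\G$ near $\bar v$. Put $F=f(v,\Psi_v(\cdot))$ and $\bar g_j=g_j(\bar\xi,\cdot)$. By \eqref{eq:Psi} and (M4), $\ell_0(v)=\ip{\D}{(F,0)}$. One has $F(\bar x)=0$, and $F\in C$ near $\bar x$ wherever all the $\bar g_j$, $j\in I$, are negative. By LICQ and continuity, the same holds on $\{\bar g_I\le0\}$. Thus $DF(\bar x)$ maps the tangent cone of this set into $C$. As $C$ is pointed, LICQ gives
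$$
 DF(\bar x)=-\sum_{j\in I}u_j\nabla\bar g_j(\bar x)^\top\quad\hbox{with } u_j\in C .
$$
The map $R=F+\sum_{j\in I}\bar g_ju_j$ vanishes at $\bar x$ with its derivative. It takes values in $C$ on the manifold $\{\bar g_I=0\}$, to which each $\theta_l$ is tangent. Hence $D^2R(\bar x)[\theta_l,\theta_l]\in C$, and by (M4)
$$
 \ell_0(v)=\frac12\sum_l\ip{\delta_l}{(D^2R(\bar x)[\theta_l,\theta_l],0)}-\sum_{j\in I}\ip{(u_j,0)}{\D\bar g_j}\ge0 .
$$

(b) By the Mordukhovich criterion, the Aubin property is equivalent to \eqref{eq:R}. In view of (a), it suffices to show that $\nabla_t\Lag_M(\bar v)=0$ forces $M=0$. Testing with $t(z)=\|z-\bar x\|^2\ee$ gives
$$
 \sum_l\ip{\delta_l}{\ee}+\sum_i\|z_i-\bar x\|^2\ip{\gamma_i}{\ee}=0,
$$
so both families are empty. Affine maps $t$ then give $W=0$ and $\beta=0$.

(c) By (a), $(t^*,-\nabla\varphi(\bar w))\in\Fc{\bar v}{\G}$ for some $t^*$. Restrict the defining inequality to $t=0$.
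\end{proof}

Strong vector equilibrium problems are often overdetermined, and abnormal multipliers may then exist. The next criteria for calmness do not require their absence. The penalty property in (i) holds under the hypotheses of \cite[Theorem 3.5]{Ude23}, by \cite[Proposition 3.2 and Lemma 3.3]{Ude23}.

\begin{proposition}[Sufficient conditions for calmness]\label{pro:calm}
In the setting of Theorem \ref{thm:main}, $(\MPEC)$ is calm at $\bar w$ in each of the following cases:
\begin{itemize}
\item[(i)] $\bar w$ locally minimizes $\varphi+\lambda\varsigma$ on $\Om$ for some $\lambda$, $\K(\bar\xi)\subset\inte Z$, and MFCQ holds on $\K(\bar\xi)$;
\item[(ii)] LICQ holds at $\bar x$, $\dist{\bar x}{\Equi(\xi)}\to0$ as $\xi\to\bar\xi$ in $\Omega$, and for some $c\in C^+$ one has, near $(\bar\xi,\bar x,\bar x)$,
$$
 \ip{c}{f(\xi,x,z)+f(\xi,z,x)}\le-\|z-x\|^2 .
$$
\end{itemize}
\end{proposition}

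\begin{proof}
Let $w\in\F(t)$, with $(t,w)$ near $\bar v$. We show that $\varphi(w)\ge\varphi(\bar w)-O(\|t\|)$.

(i) By Robinson's stability theorem \cite{Rob76} and compactness, the Hausdorff distance between $\K^t(\xi)$ and $\K(\xi)$ is $O(\|t\|)$, uniformly for $\xi$ near $\bar\xi$. Since $f$ is locally Lipschitz, $\varsigma(w)=O(\|t\|)$. The claim follows.

(ii) As for \eqref{eq:Psi}, there are local diffeomorphisms $\Theta=\Theta_{t,\xi}$, jointly $C^3$ and equal to the identity for $t=0$, such that $g_I^t(\xi,\Theta(z))=g_I(\xi,z)$. Write $x=\Theta(x'')$ with $x''\in\K(\xi)$, and take $x'\in\Equi(\xi)$ near $\bar x$. The difference
$$
 f^t(\xi,\Theta(x''),\Theta(x'))-f(\xi,x'',x')
$$
vanishes for $t=0$ and for $x'=x''$, so it is $O(\|t\|\,\|x'-x''\|)$. Its first term lies in $C$, and so does $f(\xi,x',x'')$. Therefore
$$
 \|x'-x''\|^2\le-\ip{c}{f(\xi,x'',x')+f(\xi,x',x'')}\le O(\|t\|\,\|x'-x''\|).
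$$
Thus $w$ is within $O(\|t\|)$ of the feasible point $(\xi,x')$, and the claim follows.
\end{proof}

\begin{remark}[The range of condition \eqref{eq:slope}]\label{rem:vertex}
Suppose that $\bar x$ satisfies LICQ, is isolated in $\Equi(\bar\xi)$, and is strict, meaning that $f(\bar w,z)\in\inte C$ for $z\in\K(\bar\xi)\setminus\{\bar x\}$. If $|I|<n$, then \eqref{eq:slope} fails.

Indeed, let $x\to\bar x$ with $x\ne\bar x$ and $g_I(\bar\xi,x)=0$, and put $v=(0,\bar\xi,x)$. The points $z\in\K(\bar\xi)$ with $f(v,z)\notin C$ tend to $\bar x$, so $z=\Psi_v(z')$ with $z'\in\K(\bar\xi)$ and $z'\to\bar x$. The difference $f(v,\Psi_v(z'))-f(\bar w,z')$ vanishes for $x=\bar x$ and for $z'=\bar x$, so it is $O(\|x-\bar x\|\,\|z'-\bar x\|)$. Hence $\varsigma(\bar\xi,x)=o(\|x-\bar x\|)$, which contradicts the error bound implied by \eqref{eq:slope}.
\end{remark}

The last result is in the tradition of \cite{SR79} and of Ioffe's Sard theorem for tame maps \cite{Iof07}. Those results do not apply here, since $\G$ involves infinitely many constraints and need not be tame.

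\begin{theorem}[Generic normality]\label{thm:generic}
Assume $(\mathcal A)$ and suppose that:
\begin{itemize}
\item[(i)] $f$ and $g$ are of class $C^\infty$;
\item[(ii)] $C$, $Z$ and $\Om$ are semialgebraic.
\end{itemize}
Then, for almost every $\bar t\in\T$, the program with data $f^{\bar t},g^{\bar t}$ satisfies \eqref{eq:R} at all its feasible points with $\bar x\in\inte Z$. For such $\bar t$ and every locally Lipschitz $\varphi$, all local solutions with $\bar x\in\inte Z$ satisfy \eqref{eq:rule} with $\lambda_0=1$. Moreover, no abnormal multiplier exists at any point where Theorem \ref{thm:exact} applies.
\end{theorem}

\begin{proof}
The last two assertions follow from the first, by Lemma \ref{lem:eb} and Theorems \ref{thm:main} and \ref{thm:exact}. Perturbations add up, so we may work at $\bar v=(\bar t,\bar w)$. Suppose that $v^*=(t^*,0)\in\Nc{\bar v}{\G}$ with $t^*\ne0$, and take the sequences in \eqref{eq:approx}. We show that $\bar t$ is a critical value of one of finitely many smooth maps, which do not depend on $\bar v$.

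{\it Step 1: a polynomial factorization.} By Taylor's formula,
$$
 H(v,x+r\theta)=(0,G(v))+rD_zH(v,x)\theta+r^2Y(v,r,\theta),
$$
with $Y$ of class $C^\infty$ on $\V\times\R\times\R^n$. For $\rho=(r_i,\theta_i)_{i\le N}$, define a smooth map $\mathcal Y$ and a polynomial map $Q$ by
\begin{align*}
 \mathcal Y(v,\rho)&=\big(w,\ \rho,\ G(v),\ D_zH(v,x),\ (Y(v,r_i,\theta_i))_i\big),\\
 Q(w,\rho,b,A,(Y_i)_i)&=\big(w,\ b,\ (x+r_i\theta_i,\ (0,b)+r_iA\theta_i+r_i^2Y_i)_i\big).
\end{align*}
With $z_i=x+r_i\theta_i$, one has $Q(\mathcal Y(v,\rho))=(w,G(v),(z_i,H(v,z_i))_i)$.

Let $\Lambda$ be the set of pairs
$$
 a=(w,b,(z_i,h_i,h_i')_i),\qquad a^*=(\omega,\eta,(z_i^*,-c_i,-\alpha_i)_i)
$$
such that $\omega\in\Nc{w}{\Om}$ and, for all $i$ and $j$,
$$
 \eta_jb_j=0,\qquad -z_i^*\in\Nc{z_i}{Z},\qquad -c_i\in\Nc{h_i}{C}\cup\{0\},\qquad \alpha_{ij}h'_{ij}=0 .
$$
By (ii) and Lemma \ref{lem:iso}, both $\Lambda$ and $Q^\sharp\Lambda$ are isotropic.

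{\it Step 2: a point of $Q^\sharp\Lambda$.} Let $\rho_k=(r_i^k,\theta_i^k)_i\to\bar\rho$ and $y_k=\mathcal Y(v_k,\rho_k)$. Obtain $a_k$ from $Q(y_k)$ by replacing $b_j$ with $0$ for $j\in I$ in the second block, and adding $\sigma_k\ee$ to each $H(v_k,z_i^k)$. Put
$$
 a_k^*=\big(\omega_k,\ \eta_k,\ (D_zH(v_k,z_i^k)^*\gamma_i^k,\ -\gamma_i^k)_i\big).
$$
Then $(a_k,a_k^*)\in\Lambda$, by the definition of active pairs. Since $\omega_k$ converges,
$$
 (1+\|a_k^*\|)\,\|a_k-Q(y_k)\|=O((1+\pi_k)P(v_k))\to0 .
$$
Let $y_k^*=DQ(y_k)^*a_k^*$. In the chain rule for $Q\circ\mathcal Y$ the terms coming from the variation of $z_i$ cancel, so
\begin{equation}\label{eq:chain}
 D\mathcal Y(v_k,\rho_k)^*y_k^*=(v_k^*,0).
\end{equation}
The components of $y_k^*$ along $Y_i$, $A$ and $b$ are, up to sign, the bounded quantities \eqref{eq:moments}. The other components of $\mathcal Y$ are the coordinates $(w,\rho)$ themselves, so \eqref{eq:chain} bounds the rest of $y_k^*$. A cluster point $\bar y^*$ satisfies
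\begin{equation}\label{eq:limit}
 (\mathcal Y(\bar v,\bar\rho),\bar y^*)\in Q^\sharp\Lambda,\qquad
 D\mathcal Y(\bar v,\bar\rho)^*\bar y^*=(t^*,0,0).
\end{equation}

{\it Step 3: Sard's theorem.} The semialgebraic set $Q^\sharp\Lambda$ is a finite union of images of open cubes under semialgebraic $C^\infty$ maps $s\mapsto(y(s),y^*(s))$ (see \cite[Section 2.9]{BCR98}). By isotropy, $Dy(s)^*y^*(s)=0$. For each of these maps put
$$
 \Xi(t,w,\rho,s)=\ip{y^*(s)}{\mathcal Y(t,w,\rho)-y(s)}.
$$
The set $\{\Xi=0,\ \nabla_t\Xi\ne0\}$ is a $C^\infty$ hypersurface. Choose a map and a parameter $\bar s$ representing the pair in \eqref{eq:limit}. At $(\bar t,\bar w,\bar\rho,\bar s)$ one has $\Xi=0$ and $\nabla\Xi=(t^*,0,0,0)$. So $\bar t$ is a critical value of the projection of the hypersurface onto $\T$.

There are finitely many choices of $N$ and of the map. By Sard's theorem, all such values $\bar t$ lie in a null set.
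\end{proof}

At points where LICQ fails, Theorem \ref{thm:generic} still gives the normal form of \eqref{eq:rule}. We do not claim that (M1)--(M4) describe $\Nc{\bar v}{\G}$ exactly at such points, or that they generically exclude abnormal multipliers there.

\end{document}
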